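# Diversity in Ranking via Polylogarithmically Many PageRank Computations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph center diversity (GCD) ranks $K$ nodes so that a random walk restarted from them, with attention decaying by rank, has maximum entropy or minimum divergence from a relevance distribution. The objective depends nonlinearly on the dense $N\times N$ matrix of personalized PageRank vectors. The original heuristic forms this matrix and has no guarantee. We show that the matrix is not needed. For any $K$, any decaying profile, any fixed $\varepsilon>0$, and relevance probabilities that are at least inverse polynomial, a randomized algorithm comes within $0.5734\ldots+\varepsilon$ nats of the optimal KL divergence using $\operatorname{polylog}N$ forward and backward PageRank computations. For a fixed walk probability $\alpha$, its running time is nearly linear in the size of the graph. No smaller constant is achievable for all $\alpha$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For Rényi divergences of each order in $(0,1)$ we obtain, at the same cost, a constant that is optimal in this sense for every $\alpha$. The algorithms follow from a general theorem on maximizing probabilistic coverage through matrix–vector products.

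**Categories and Subject Descriptors:** H.3 [Information storage and retrieval]; F.2 [Analysis of algorithms]

**General Terms:** Algorithms, Theory

**Keywords:** diversity, ranking, PageRank, entropy, nearly linear time

## 1. INTRODUCTION

Random walks are popular in ranking largely because they are cheap. A few passes over the edges give every node a score. Diversity seems to forfeit this economy. The worth of a node depends on the other nodes shown, so each selection changes all the scores. Moreover, two nodes can be redundant without being adjacent.

### 1.1 Prior art

Dubey, Chakrabarti and Bhattacharyya [9] asked whether a ranking can avoid redundancy while remaining as simple and efficient as a Markov walk. Their GCD framework treats the ranking as a sparse teleport vector $r$ and judges it by the resulting PageRank vector $Mr$. They gave NP-hardness arguments and a greedy heuristic that performs well in experiments.

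They left two matters open. One is a guarantee for inference. The other is scale: the heuristic scans the columns of $M$, which can have $N^2$ nonzero entries even when the graph is sparse.

General methods for concave objectives [3, 16] bear on the first matter, but they too read the matrix entries. Power iteration supplies only linear combinations of these entries, whereas the marginal entropy of a node is a nonlinear function of its whole column.

### 1.2 Our contributions

We settle the two matters together.

- **Entropy at the cost of PageRank (Theorem 1).** We find a ranking within $0.5734\ldots+\varepsilon$ nats of optimal. The number of products with $M$ and $M^\top$ is polynomial in $1/\varepsilon$ and $\log(N/b_{\min})$, where $b_{\min}$ is the smallest relevance probability. This bound does not depend on $K$ or on the profile. Rényi divergences of order $q\in(0,1)$ are handled likewise.
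- **Coverage from products alone (Theorem 2).** For any nonnegative matrix, probabilistic coverage can be maximized to within $1-1/e-\varepsilon$, and in fact against a stronger Poisson benchmark. The number of products is polylogarithmic in $N$ and in the ratio of the extreme rank weights.
- **Speed costs nothing in the worst case (Theorem 3).** For $q<1$, improving our constant is NP-hard for every walk probability $\alpha$. For Shannon entropy the hardness bound is $\alpha$ times our constant, so the two meet as $\alpha\to1$.

The main loop is short. A forward product from a random teleport shows which parts of the graph are underserved. Backward products from random probes of those parts then give all nodes noisy rewards at once, and the rewards drive a multiplicative update. A rounding step, which never consults the graph, produces the ranking.

The results are theoretical. The polylogarithmic factors are large, and we report no experiments.

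## 2. RELATED WORK

### 2.1 Random walk approaches

Marginal relevance [6], Grasshopper [22] and DivRank [17] preceded GCD. Tong *et al.* [21] and Li and Yu [15] give scalable algorithms with approximation guarantees. Their objectives combine a single PageRank vector with explicit edges or neighborhoods, so they do not involve the overlaps among all $N$ personalized vectors.

### 2.2 Concave coverage and calibration

Our constants are Poisson constants of a known kind. Makarychev and Sviridenko [16] obtain such constants for sums of convex or concave functions of linear forms, using a configuration LP. Dudycz *et al.* [10] and Barman, Fawzi and Fermé [3] prove them tight for concave coverage. Our hardness theorem transfers the reduction of [3] to PageRank matrices. Faster relax-and-round methods for coverage [12, 13] work with explicit or sampled incidence lists. Optimizing the concave expected value of a Poisson rounding is an idea of Dughmi, Roughgarden and Yan [11].

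Calibrated recommendation [20] has the same form as GCD, with an explicit matrix. Under decaying attention, Kleinberg, Ryu and Tardos [14] obtain the ratio $1-1/e$ for overlap measures such as Hellinger's, and set KL aside. The case $q=1/2$ of Theorem 1 gives the ratio $0.773\ldots-\varepsilon$ for Hellinger overlap.

What is new here is reaching the Poisson constants for rankings with polylogarithmically many products and no other access to the matrix.

### 2.3 Sketches and sampling

Reverse sampling gives fast algorithms for influence maximization [4, 19]. There the objective is the probability of hitting a random set that can be generated by a graph search. In our setting, a linear sketch plays the part of that search. Estimating concave sums through Laplace transforms of random linear forms is known from streaming [7, 8, 18]. We combine it with multiplicative weights [2]. Our rounding step extends Brewer's draw-by-draw sampling [5] from sets to rankings.

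## 3. DIVERSITY AS COVERAGE AT MANY SCALES

Logarithms are natural. We use the following notation throughout.

- There are $N\ge2$ nodes. A *ranking* $\pi=(i_1,\dots,i_K)$ lists $K\le N$ distinct nodes.
- A *profile* is a sequence $a_1\ge\dots\ge a_K>0$. The teleport of $\pi$ is $r_\pi=\sum_k a_ke_{i_k}$, where $e_i$ is the $i$th unit vector.
- For a column-stochastic transition matrix $C$ and $\alpha\in(0,1)$, the PageRank matrix is $M=(1-\alpha)(\mathbb I-\alpha C)^{-1}$.
- A *product* with a matrix is a multiplication of the matrix, or of its transpose, by a nonnegative vector.
- $P$ is a Poisson variable of mean 1, and $f(x)=1-e^{-x}$.

Real arithmetic, elementary functions, and drawing a uniform or Poisson variate each count as one operation.

On $[0,\infty)$ the function $f$ is increasing, concave and subadditive. It satisfies $x/(1+x)\le f(x)\le x$, and $f(cx)\ge cf(x)$ for $c\in[0,1]$. For independent $X_e\sim\operatorname{Poi}(x_e)$ and numbers $\theta_e\ge0$,

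$$\mathbb E\exp\Big(-\sum_e\theta_eX_e\Big)=\exp\Big(-\sum_e x_ef(\theta_e)\Big).\tag{1}$$

### 3.1 The divergence objective

Let $b$ be a probability vector with smallest entry $b_{\min}>0$. For a probability vector $p$ and $0<q<1$, define

$$D_1(p\|b)=\sum_jp_j\log\frac{p_j}{b_j},\qquad D_q(p\|b)=-\frac1{1-q}\log\sum_jp_j^qb_j^{1-q}.$$

When $b$ is uniform, $D_q(p\|b)=\log N-H_q(p)$, where $H_q$ is the Rényi entropy and $H_1$ is the Shannon entropy. Put

$$\kappa_1=\mathbb E[P\log P]=0.5734\ldots,\qquad \kappa_q=-\frac{\log\mathbb E[P^q]}{1-q}.$$

Note that $\kappa_q\to\kappa_1$ as $q\to1$.

**Theorem 1.** *Fix $q\in(0,1]$. Let $M$ be any column-stochastic $N\times N$ matrix, let the profile sum to 1, and let $0<\varepsilon\le1/2$. With probability at least $1-1/N$, a randomized algorithm finds a ranking $\pi$ with*

$$D_q(Mr_\pi\|b)\le\min_{\pi'}D_q(Mr_{\pi'}\|b)+\kappa_q+\varepsilon.$$

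*It uses $Q=\operatorname{poly}(1/\varepsilon,\log(N/b_{\min}))$ products with $M$ and $NQ$ other operations. If $M$ is the PageRank matrix of a weighted directed graph with $m$ edges, then $(m+N)Q/(1-\alpha)$ operations suffice in all.*

The theorem also applies to the learnt mixtures of per-feature PageRank matrices in [9]. One product with a mixture costs one product per feature.

### 3.2 The coverage objective

For $A\in\mathbb R_{\ge0}^{J\times N}$ and $\mu\in\mathbb R_{\ge0}^J$, define

$$U(r)=\sum_j\mu_jf\big((Ar)_j\big).$$

With unit rank weights, this is the probabilistic coverage objective [1] in which node $i$ serves need $j$ with probability $f(A_{ji})$. Let

$$\mathrm{OPT}=\max_\pi U(r_\pi),\qquad B=\max_\pi\mathbb E\,U(Pr_\pi).$$

Since $\Pr(P\ge1)=1-1/e$, we have $B\ge(1-1/e)\,\mathrm{OPT}$.

**Theorem 2.** *For any profile, normalized or not, and $0<\varepsilon\le1/2$, a randomized algorithm finds a ranking with $U(r_\pi)\ge(1-\varepsilon)B$ with probability at least $1-1/N$. It uses $Q=\operatorname{poly}(1/\varepsilon,\log(Na_1/a_K))$ products with $A$ and $(N+J)Q$ other operations.*

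We prove Theorem 2 in Sections 4.2–5. First we show that it implies Theorem 1.

### 3.3 From coverage to entropy

For $q\in(0,1]$ and $\sigma\ge2$, define

$$\varphi(x)=\int_{1/\sigma}^{\sigma}f(sx)\,\frac{ds}{s^{1+q}},\qquad F(p)=\sum_jb_j\,\varphi(p_j/b_j).$$

Put $\widehat F(p)=\mathbb E\,F(Pp)$ and $B_F=\max_\pi\widehat F(Mr_\pi)$.

**Lemma 1.** *Let $0<\gamma\le1/10$ and $\zeta=\gamma/(2+2\sigma/b_{\min})$. Let $\widetilde M$ be column-stochastic, with each column within $\zeta$ of the corresponding column of $M$ in $L_1$. With probability at least $1-1/N$ we can find a ranking with*

$$F(Mr_\pi)\ge(1-5\gamma)B_F.$$

*This takes $Q'=\operatorname{poly}(1/\gamma,\log(N\sigma/b_{\min}))$ products with $\widetilde M$ and $NQ'$ other operations.*

*Proof.* Both $F$ and $\widehat F$ are $\varphi'(0)$-Lipschitz in $L_1$ on nonnegative vectors. For a probability vector $p$, the bound $f(x)\ge x/(1+x)$ gives

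$$\widehat F(p)\ge \frac{F(p)}2\ge\frac{\varphi'(0)}{2+2\sigma/b_{\min}}.$$

So moving the argument by $\zeta$ in $L_1$ changes either function by at most $\gamma B_F$.

Set aside the ranks with $a_k<\zeta/K$, and fill them at the end with unused nodes. Their total weight is at most $\zeta$. The remaining weights lie within a factor $K/\zeta$ of each other.

Inside $f(sx)$, round $s$ down to the form $\sigma(1-\gamma)^n$ with $n$ an integer. This leaves $O(\gamma^{-1}\log\sigma)$ scales and multiplies $\varphi(x)$ by a factor in $[1-\gamma,1]$. It turns $F(\widetilde Mr)$ into a coverage objective $U(r)$ with rows indexed by pairs $(j,s)$. The entries are $A_{(j,s),i}=s\widetilde M_{ji}/b_j$. The weight $\mu_{(j,s)}$ is $b_j$ times the integral of $t^{-1-q}$ over the values $t$ rounded to $s$. A product with $A$ costs one product with $\widetilde M$ and $O(N\gamma^{-1}\log\sigma)$ operations.

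Apply Theorem 2 with accuracy $\gamma$. Its benchmark is at least $(1-\gamma)(1-2\gamma)B_F$, accounting for the grid, the discarded ranks and the change of matrix. Filling the discarded ranks can only increase $F$, and returning to $M$ costs at most $\gamma B_F$. Hence

$$F(Mr_\pi)\ge\big[(1-\gamma)^2(1-2\gamma)-\gamma\big]B_F\ge(1-5\gamma)B_F.\qquad\square$$

*Proof of Theorem 1.* **The case $q=1$.** Let $I(x)=\int_x^\infty f(t)t^{-2}\,dt$, so that $0\le I(x)\le1/x$. The derivative of $I(x)+\log x$ is $(x-f(x))/x^2\in[0,1/2]$. Therefore, for an absolute constant $c_0\in[-1/2,1]$,

$$0\le I(x)+\log x-c_0\le x/2.$$

We have $\varphi(x)=xI(x/\sigma)-xI(x\sigma)$. With $G=c_0+\log\sigma$, it follows that

$$-\frac1\sigma\le\varphi(x)-x(G-\log x)\le\frac{x^2}{2\sigma}.$$

Substitute $x=p_j/b_j$ in the upper bound and $x=Pp_j/b_j$ in the lower bound. For every probability vector $p$ we obtain

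$$F(p)\le G-D_1(p\|b)+\frac1{2\sigma b_{\min}},\qquad \widehat F(p)\ge G-D_1(p\|b)-\kappa_1-\frac1\sigma.\tag{2}$$

Take $\sigma=4/(\varepsilon b_{\min})$ and $\gamma=\varepsilon/(10(G+1))$. By Jensen's inequality $\widehat F\le F$, so $B_F\le G+1$. Lemma 1 therefore gives $F(Mr_\pi)\ge B_F-\varepsilon/2$. The two error terms in (2) sum to less than $\varepsilon/2$, which proves the claim.

**The case $q<1$.** By scaling, $\int_0^\infty f(sx)s^{-1-q}\,ds=c_qx^q$ for a constant $c_q>0$. Bounding the two omitted tails gives

$$0\le c_qx^q-\varphi(x)\le \frac{x\,\sigma^{q-1}}{1-q}+\frac{\sigma^{-q}}q.$$

Let $W(p)=\sum_jp_j^qb_j^{1-q}$, which is at least $b_{\min}$ for probability vectors. We can thus choose $\sigma$ with $\log\sigma=O_q(\log(1/(\gamma b_{\min})))$ so that, for all probability vectors $p$,

$$F(p)\le c_qW(p),\qquad\widehat F(p)\ge(1-\gamma)\,c_q\,\mathbb E[P^q]\,W(p).$$

Lemma 1 gives $W(Mr_\pi)\ge(1-6\gamma)\,\mathbb E[P^q]\max_{\pi'}W(Mr_{\pi'})$. Set $\gamma=(1-q)\varepsilon/12$ and take logarithms.

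**Cost.** Given products with $M$, use $\widetilde M=M$. Given a graph, use

$$\widetilde M=(1-\alpha)\sum_{n<n_0}\alpha^nC^n+\alpha^{n_0}\mathbb I,\qquad n_0=\Big\lceil\frac{\log(2/\zeta)}{1-\alpha}\Big\rceil.$$

This matrix is column-stochastic, and its columns are within $2\alpha^{n_0}\le\zeta$ of those of $M$. A product with it takes $O((m+N)n_0)$ operations. $\square$

## 4. INFERENCE

### 4.1 Hardness

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$, an order $q\in(0,1]$ and $\varepsilon>0$. It is NP-hard to approximate $\min_\pi D_q(Mr_\pi\|b)$ within an additive $\kappa_q-\varepsilon$ if $q<1$, and within $\alpha\kappa_1-\varepsilon$ if $q=1$. This holds for PageRank matrices of weighted undirected graphs with self-loops, with uniform $b$ and uniform profile.*

Approximation here means producing a ranking whose value is that close to the minimum.

*Proof.* We use the reduction of [3, Section 3.2] for the reward $c\mapsto c^q$, whose Poisson concavity ratio $\mathbb E[P^q]$ is attained at mean 1. It shows the following for every $q\in(0,1)$ and $\eta>0$. Given $K$ and a family of subsets of an $n$-element universe, each of size $n/K$, it is NP-hard to distinguish these cases:

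- *Yes:* some $K$ of the sets partition the universe.
- *No:* every choice of at most $K$ sets has $\sum_xc_x^q\le(\mathbb E[P^q]+\eta)\,n$, where $c_x$ counts the chosen sets containing $x$.

Create one node for each set and $Z$ copies of each element, where $Z$ is a large constant. Put $n'=Zn$. Join each set to all copies of its elements by unit conductances. Give each copy a self-loop of conductance $N^c$.

A walk leaves a copy with probability at most $N^{1-c}$ per step. Making the copies absorbing therefore changes each column of $M$ by at most $2N^{1-c}/(1-\alpha)$ in $L_1$. For a large enough constant $c$, this changes the entropy of every $Mr_\pi$ by $o(1)$. So we may treat the copies as absorbing.

Suppose a fraction $\theta$ of the ranked nodes are set nodes. Then

$$Mr_\pi=\alpha\theta\,p'+(1-\alpha\theta)\,p''.$$

Here $p'$ gives probability $c_x/(\theta n')$ to each copy of $x$, and $p''$ is a distribution on the $K$ ranked nodes. The first term is absent if $\theta=0$. In the Yes case we can take $\theta=1$, with $p'$ and $p''$ uniform on disjoint supports.

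**Order $q<1$.** The Yes case gives $\sum_j(Mr_\pi)_j^q\ge\alpha^q(n')^{1-q}$. In the No case, subadditivity of $x^q$ bounds this sum by

$$\alpha^q(n')^{1-q}(\mathbb E[P^q]+\eta)+K^{1-q}.$$

Since $K\le n'/Z$, the entropy gap exceeds $\kappa_q-\varepsilon/2$ for small $\eta$ and large $Z$.

**Shannon entropy.** Choose an auxiliary $q<1$ and $\eta>0$ so that

$$\kappa':=-\frac{\log(\mathbb E[P^q]+\eta)}{1-q}\ge\kappa_1-\frac\varepsilon4.$$

Write $h_2$ for binary entropy. The Yes case attains entropy $h_2(\alpha)+\alpha\log n'+(1-\alpha)\log K$. In the No case,

$$H_1(Mr_\pi)\le h_2(\alpha\theta)+\alpha\theta H_1(p')+(1-\alpha\theta)\log K,$$

$$H_1(p')\le H_q(p')\le\log n'-\kappa'-\frac q{1-q}\log\theta.$$

The gap is therefore at least

$$\Big[h_2(\alpha)-h_2(\alpha\theta)+\alpha\theta\kappa'+\frac{\alpha q}{1-q}\,\theta\log\theta\Big]+\alpha(1-\theta)\log Z.$$

The bracket is continuous on $[0,1]$, does not depend on $Z$, and equals $\alpha\kappa'$ at $\theta=1$. Hence the minimum over $\theta$ of the whole expression tends to $\alpha\kappa'$ as $Z\to\infty$. $\square$

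### 4.2 A Poisson relaxation

We now begin the proof of Theorem 2. Fix $0<\delta\le1/100$. Round each $a_k$ down to the form $a_1(1-\delta)^n$ with $n$ an integer. Let $w_1>\dots>w_L$ be the resulting values, with multiplicities $K_1,\dots,K_L$. We call these groups of ranks *classes*. Their number satisfies $L\le2+\delta^{-1}\log(a_1/a_K)$.

A *fractional ranking* is a matrix $z\in\mathbb R_{\ge0}^{L\times N}$ with

$$\sum_iz_{li}\le K_l\ \text{ for all } l,\qquad \sum_lz_{li}\le1\ \text{ for all } i.$$

Define

$$\Lambda_j(z)=\sum_{l,i}z_{li}f(w_lA_{ji}),\qquad\Phi(z)=\sum_j\mu_jf(\Lambda_j(z)),\qquad\Phi^*=\max_z\Phi(z).$$

Let $S=U(a_1\mathbf 1)$, which costs one product. If $S=0$ then every ranking is optimal, so assume $S>0$.

**Lemma 2.** *We have $\Phi^*\ge(1-\delta)B$, $\;S\le N\cdot\mathrm{OPT}$, and $S/(2N)\le\Phi^*\le NS$.*

*Proof.* If $z$ is the indicator matrix of a ranking $\pi$, then

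$$\Lambda_j(z)\ge(1-\delta)\sum_kf(a_kA_{ji_k})\ge(1-\delta)f\big((Ar_\pi)_j\big).$$

By (1), $\mathbb E f(Px)=f(f(x))$. This proves the first claim, and hence $\Phi^*\ge\mathrm{OPT}/2$. Subadditivity gives $S\le\sum_iU(a_1e_i)\le N\cdot\mathrm{OPT}$. Finally, $\Phi(z)\le\sum_j\mu_j\Lambda_j(z)\le\sum_iU(a_1e_i)\le NS$. $\square$

So one of $O(\log N)$ guesses $V$, spaced by factors of two, satisfies $\Phi^*\le V\le2\Phi^*$.

### 4.3 The forward–backward algorithm

Figure 1 maintains a matrix $y$ that meets the class budgets but may overload a node. Each node keeps its most valuable unit of mass. The threshold $h_i$ is the weight at which node $i$ becomes full, and the node earns rewards only in classes above it. We write $(x)_+=\max\{x,0\}$.

> **input:** products with $A$; weights $\mu$; classes $(w_l,K_l)$; $\delta$; guess $V$
>
> Set $y_{li}=K_l/N$, $\ \tau_l=\delta^3K_l/V$, and $T=\lceil L\delta^{-5}\log N\rceil$.
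>
> **Repeat** for $T$ rounds, with fresh independent draws:
>
> 1. *Trim.* Set $z_{li}=\min\{y_{li},\,(1-\sum_{l'<l}y_{l'i})_+\}$. Set $h_i=w_l$ for the least $l$ with $\sum_{l'\le l}y_{l'i}\ge1$, or $h_i=0$ if there is no such $l$.
> 2. *Forward.* Draw $X_{li}\sim\operatorname{Poi}(z_{li})$. Set $r_i=\sum_lw_lX_{li}$ and $u_j=e^{-(Ar)_j}$.
> 3. *Backward.* For each $l$, draw $\xi_j\sim\operatorname{Poi}(\tau_l\mu_ju_j)$ and compute $v=A^\top\xi$. Set $R_{li}=f(w_lv_i)-(1-\delta)f(h_iv_i)$ if $w_l>h_i$, and $R_{li}=0$ otherwise.
> 4. *Update.* Multiply each $y_{li}$ by $1+\delta R_{li}$. Rescale each row $l$ to sum to $K_l$.
>
> **output:** the matrix $z$ of a uniformly random round

**Figure 1: Forward–backward teleport search.**

Every $z$ is a fractional ranking, and $0\le R_{li}\le1$. A round takes $L+1$ products and $O(L(N+J))$ other operations.

The difficulty is that marginal gains can be far larger than the average gain per rank, while the rewards saturate at 1. We show that the reward of any one pair $(l,i)$ is seldom near saturation. A small uniform discount on the averages of the $u_j$ then accounts for these events, for all pairs at once.

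**Proposition 1.** *If $\Phi^*\le V\le2\Phi^*$, the output of Figure 1 satisfies*

$$\mathbb E\,\Phi(z)\ge\big(1-4\delta\log(1/\delta)\big)\Phi^*.$$

*Proof.* Expectations and probabilities are over the run and an independent, uniformly random round. In a given round, let

$$g_i(w)=\sum_j\mu_ju_jf(wA_{ji})=U(r+we_i)-U(r).$$

This function is nondecreasing, and $g_i(0)=0$.

**Step 1: what the products measure.** By (1), $\mathbb E[u_j\mid z]=e^{-\Lambda_j(z)}$. Now condition on everything before the backward step. By (1) again, the vector $v$ of class $l$ gives $f(wv_i)$ the conditional mean $f(\tau_lg_i(w))$, for every $w\ge0$.

Write $\bar R_{li}$ for the conditional mean of $R_{li}$. If $w_l>h_i$, put $x=\tau_lg_i(w_l)$ and $x'=\tau_lg_i(h_i)\le x$. Then $\bar R_{li}=f(x)-(1-\delta)f(x')$, so

$$\bar R_{li}\le x-(1-\delta)x',\qquad\bar R_{li}\ge\delta f(x),\qquad\bar R_{li}\ge e^{-x}(x-x').\tag{3}$$

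**Step 2: the total reward.** Define

$$\Gamma=\mathbb E\sum_{l,i}z_{li}\,g_i(w_l)=\sum_j\mu_j\,\mathbb E\big[\Lambda_j(z)e^{-\Lambda_j(z)}\big].$$

Since $xe^{-x}\le f(x)$, we have $\Gamma\le\mathbb E\,\Phi(z)\le V$. Also define the nonnegative numbers

$$\eta_i=\mathbb E\,g_i(h_i),\qquad\lambda_l=\mathbb E\sum_{i:\,w_l>h_i}y_{li}\big(g_i(w_l)-(1-\delta)g_i(h_i)\big).$$

Trimming gives $z_{li}=y_{li}$ when $w_l>h_i$, and $z_{li}=0$ when $w_l<h_i$. Moreover, either $h_i=0$ or $\sum_lz_{li}=1$. So for each $i$,

$$\sum_{l:\,w_l>h_i}y_{li}\big(g_i(w_l)-(1-\delta)g_i(h_i)\big)\le\sum_lz_{li}\,g_i(w_l)-(1-\delta)g_i(h_i).$$

Summing over $i$ and taking expectations,

$$\sum_l\lambda_l+(1-\delta)\sum_i\eta_i\le\Gamma.\tag{4}$$

**Step 3: multiplicative weights.** In round $t$, let $\rho^t_l=\sum_iy^t_{li}R^t_{li}/K_l$. After the last round,

$$1\ge\frac{y_{li}}{K_l}=\frac1N\prod_{t=1}^T\frac{1+\delta R^t_{li}}{1+\delta\rho^t_l}.$$

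Take logarithms, and use $\log(1+\delta R)\ge\delta(1-\delta)R$ and $\log(1+\delta\rho)\le\delta\rho$. The first inequality in (3) gives $\mathbb E\rho_l\le\tau_l\lambda_l/K_l$. With $\beta_l=\lambda_l+\delta V/L$, we obtain for all $l,i$

$$(1-\delta)\,\mathbb E R_{li}\le\frac{\tau_l\lambda_l}{K_l}+\frac{\log N}{\delta T}\le\frac{\delta^3\beta_l}V.\tag{5}$$

By (4), $\beta_l\le(1+\delta)V$.

**Step 4: saturation is rare.** Let $\mathcal E_{li}$ be the event that $w_l>h_i$ and $\tau_lg_i(w_l)>\delta$. On this event, (3) gives $\bar R_{li}\ge\delta f(\delta)\ge\delta^2(1-\delta)$. So by (5),

$$\Pr(\mathcal E_{li})\le\frac{\delta(1+\delta)}{(1-\delta)^2}\le2\delta.$$

Outside $\mathcal E_{li}$ we have

$$g_i(w_l)\le g_i(h_i)+\frac{\bar R_{li}}{(1-\delta)\tau_l}.\tag{6}$$

This follows from monotonicity if $w_l\le h_i$, and from the last inequality in (3) otherwise.

Define $\hat u_j=(\mathbb Eu_j-2\delta)_+$. Since $0\le u_j\le1$, we have $\mathbb E[u_j\mathbf 1_{\mathcal E_{li}^c}]\ge\hat u_j$ for every $l,i$. Integrate (6) over $\mathcal E_{li}^c$ and use (5):

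$$\sum_j\mu_j\hat u_jf(w_lA_{ji})\le\eta_i+\frac{\beta_l}{(1-\delta)^2K_l}.$$

Let $z^*$ maximize $\Phi$. Multiply by $z^*_{li}$ and sum over $l,i$. The constraints on $z^*$, together with (4), give

$$\sum_j\mu_j\hat u_j\Lambda_j(z^*)\le\sum_i\eta_i+\frac{\sum_l\beta_l}{(1-\delta)^2}\le\frac{\Gamma+\delta V}{(1-\delta)^2}.\tag{7}$$

**Step 5: comparison with the optimum.** Let

$$c_j=\mathbb E\big[f(\Lambda_j(z))-\Lambda_j(z)e^{-\Lambda_j(z)}\big]\ge0.$$

Then $\sum_j\mu_jc_j+\Gamma=\mathbb E\,\Phi(z)$. Averaging the tangent lines to $f$ at $\Lambda_j(z)$ shows that, for all $x\ge0$,

$$f(x)\le c_j+(\mathbb Eu_j)\,x\le c_j+(\hat u_j+2\delta)\,x.$$

Put $\ell=\log(1/\delta)$ and apply this at $\tilde x=\min\{x,\ell\}$. We have $f(\tilde x)\ge(1-\delta)f(x)$ and $\tilde x\le(1+\tilde x)f(\tilde x)\le(1+\ell)f(x)$. Hence

$$(1-3\delta-2\delta\ell)\,f(x)\le c_j+\hat u_jx\qquad\text{for all }x\ge0.$$

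Take $x=\Lambda_j(z^*)$, sum with weights $\mu_j$, and apply (7):

$$(1-3\delta-2\delta\ell)\,\Phi^*\le\frac{\mathbb E\,\Phi(z)+\delta V}{(1-\delta)^2}.$$

Since $V\le2\Phi^*$ and $\ell>4$, we conclude that $\mathbb E\,\Phi(z)\ge(1-7\delta-2\delta\ell)\Phi^*\ge(1-4\delta\ell)\Phi^*$. $\square$

## 5. ROUNDING TO A RANKING

The Poisson teleports of Figure 1 may repeat nodes and overfill classes. We need a true ranking that is almost as good. We fill the first few ranks one at a time without loss, and the rest all at once.

### 5.1 Filling the top rank

Let $x$ be an $n\times n$ doubly stochastic matrix whose rows are ranks and whose columns are nodes. Let the ranks have weights $\omega_1\ge\dots\ge\omega_n\ge0$, with $\omega_1>0$. For $\theta\in\mathbb R^n_{\ge0}$, put

$$\Lambda(x;\theta)=\sum_{k,i}x_{ki}f(\omega_k\theta_i).$$

**Lemma 3.** *From $x$ and $\omega$ alone, one can draw a node $I$ and a doubly stochastic matrix $x'$ on the remaining ranks and nodes such that, for every $\theta\ge0$,*

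$$\mathbb E\exp\big(-\omega_1\theta_I-\Lambda(x';\theta)\big)\le\exp\big(-\Lambda(x;\theta)\big).$$

*Remaining rows that are equal in $x$ stay equal in $x'$.*

*Proof.* Rescale so that $\omega_1=1$, and write $c_i=x_{1i}$. If some $c_i=1$, take $I=i$ and delete the first row and column $i$. The claim then follows from $f(\theta_i)\le\theta_i$.

Otherwise, define for each node $i$

$$t_i=\sum_{k\ge2}\frac{x_{ki}\,\omega_k}{1-c_i},\qquad d_i=1-t_i,\qquad\psi_i(s)=\sum_{k\ge2}\frac{x_{ki}f(\omega_ks)}{1-c_i}.$$

Then $d_i\in[0,1]$ and $t_if(s)\le\psi_i(s)\le t_is$.

If $i$ is chosen, it passes its shares of the lower ranks to its competitors for the top rank:

$$x'_{kj}=x_{kj}+\frac{c_j\,x_{ki}}{1-c_i}\qquad(k\ge2,\ j\ne i).$$

Row $k$ of $x'$ sums to $(1-x_{ki})+x_{ki}=1$, and column $j$ sums to $(1-c_j)+c_j=1$. Equal rows stay equal. With $\bar f=\sum_jc_jf(\theta_j)$,

$$\Lambda(x;\theta)-\Lambda(x';\theta)=\bar f+\psi_i(\theta_i)-\sum_jc_j\psi_i(\theta_j)\le\bar f+t_i\theta_i-t_i\bar f.$$

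Therefore

$$-\theta_i-\Lambda(x';\theta)+\Lambda(x;\theta)\le d_i(\bar f-\theta_i).$$

If some $d_i=0$, choose that node and we are done. Otherwise choose $I=i$ with probability $\nu c_i/d_i$, where $\nu$ is the normalizing constant. Convexity gives $e^{ds}-1\le d(e^s-1)$ for $d\in[0,1]$ and real $s$. Hence

$$\mathbb E\,e^{d_I(\bar f-\theta_I)}-1\le\nu\sum_ic_i\big(e^{\bar f-\theta_i}-1\big)=\nu\big(e^{\bar f}(1-\bar f)-1\big)\le0.\qquad\square$$

### 5.2 Filling the remaining ranks

Let $K_0=\lceil2\delta^{-2}\log(NL/\delta)\rceil$.

**Proposition 2.** *Given a fractional ranking $z$, one can draw a ranking $\pi$ with*

$$\mathbb E\,U(r_\pi)\ge(1-\delta)\Phi(z)-\delta\,\mathrm{OPT},$$

*using $O(NLK_0)$ operations and no products.*

*Proof.* Increase the entries of $z$ greedily until each row $l$ sums to $K_l$, keeping column sums at most 1. This is possible because $K\le N$, and it does not decrease $\Phi$. Add a class of $N-K$ ranks of weight zero to take up the remaining column mass. Divide each class row evenly among the ranks of its class. The result is an $N\times N$ doubly stochastic matrix, which we store with one row per class.

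Apply Lemma 3 successively to the first $\min\{K,K_0\}$ ranks, at a cost of $O(NL)$ each. Every chosen node receives the rounded weight of its rank. Let $x$ be the matrix that remains. Each remaining node $i$ independently draws a rank $k$ with probability $x_{ki}$ and receives weight $\omega_k$. Call the vector of received weights $\tilde r$.

Given the first stage, a remaining node $i$ satisfies

$$\mathbb E\,e^{-\theta_i\tilde r_i}=1-\sum_kx_{ki}f(\omega_k\theta_i)\le\exp\Big(-\sum_kx_{ki}f(\omega_k\theta_i)\Big).$$

Take $\theta$ to be row $j$ of $A$. Conditional independence and Lemma 3 give $\mathbb E\,e^{-(A\tilde r)_j}\le e^{-\Lambda_j(z)}$. Thus $\mathbb E\,U(\tilde r)\ge\Phi(z)$.

Now set each coordinate of $\tilde r$ to zero independently with probability $\delta$, and call the result $r'$. When $(A\tilde r)_j>0$, concavity gives

$$f\big((Ar')_j\big)\ge\frac{(Ar')_j}{(A\tilde r)_j}\,f\big((A\tilde r)_j\big).$$

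It follows that $\mathbb E\,U(r')\ge(1-\delta)\Phi(z)$.

Let $n_l=K_1+\dots+K_l$. Say that $r'$ *fits* if, for every $l$, at most $n_l$ of its coordinates are at least $w_l$. The condition for $l$ always holds if $n_l\le K_0$, because all those ranks were filled in the first stage. Otherwise, given the first stage, the count is a sum of independent indicators with mean $(1-\delta)n_l$. By Bernstein's inequality, it exceeds $n_l$ with probability at most $e^{-\delta^2n_l/2}\le\delta/(NL)$. So $r'$ fits with probability at least $1-\delta/N$.

Sort the nodes by decreasing $r'$, and let $\pi$ be the first $K$. If $r'$ fits, a node of weight $w_l$ gets a rank $k\le n_l$, so $r_\pi\ge r'$ entrywise. In every case $U(r')\le S\le N\cdot\mathrm{OPT}$. Failure to fit therefore costs at most $\delta\,\mathrm{OPT}$ in expectation. $\square$

### 5.3 Total inference cost

*Proof of Theorem 2.* Choose $\delta=\Theta(\varepsilon/\log(1/\varepsilon))$ with $\delta\le1/100$ and $5\delta\log(1/\delta)\le\varepsilon/2$. A *trial* runs Figure 1 and rounds its output.

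Recall that $\mathrm{OPT}\le2B$. For a correct guess $V$, Lemma 2 and Propositions 1 and 2 give

$$\mathbb E\,U(r_\pi)\ge(1-\delta)^2\big(1-4\delta\log(1/\delta)\big)B-2\delta B\ge(1-\varepsilon/2)B.$$

Since $U(r_\pi)\le2B$ always, the trial reaches $(1-\varepsilon)B$ with probability at least $\varepsilon/4$.

Run $\lceil4\varepsilon^{-1}\log N\rceil$ trials for each of the $O(\log N)$ guesses. Evaluate each ranking with one product, and return the best. The failure probability is at most $1/N$. The number of products is

$$O\big(\varepsilon^{-1}\delta^{-5}L^2\log^3N\big),$$

and the other operations number $O(N+J)$ times this bound. $\square$

This also completes the proof of Theorem 1.

## 6. CONCLUSION

The question raised in [9] has an affirmative answer in the asymptotic sense. For fixed accuracy and inverse-polynomial relevance probabilities, a ranking within a constant number of nats of optimal costs only a polylogarithmic factor more than PageRank. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves a better constant for Rényi orders below one, or a better constant valid for all $\alpha$ for Shannon entropy.

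We have not determined the best Shannon constant for a fixed $\alpha$; our bounds place it between $\alpha\kappa_1$ and $\kappa_1$. Our theorems also do not cover the $L_1$ and $L_2$ versions of GCD. Extending the method to these, and reducing the polylogarithmic overhead to a practical level, are natural next steps.
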